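# Intensity Estimation at the Poisson Rate for Replicated Thomas Processes with Known Cluster Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** The intensity of replicated point patterns is usually estimated by pooling the replicates and smoothing. We ask whether pooling loses information. We answer this for inhomogeneous Neyman–Scott processes with Gaussian clusters (Thomas processes) whose parent intensity and cluster scale are known. There are $n$ replicates in a cube of $\mathbb R^d$ with intensity $mf$, where $f$ is unknown, $\alpha$-Hölder and bounded away from zero. If only the pooled pattern is used, the minimax mean integrated square error for $f$ on an interior cube is of order $(nm)^{-2\alpha/(2\alpha+d)}+n^{-1}$. If the replicate labels are kept and $n\ge[\ln(nm)]^{d+2}$, the term $n^{-1}$ disappears, and a reweighted kernel estimator attains the rate for Poisson data. As $m\to\infty$, two replicates allow uniformly consistent estimation and one does not.

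**Keywords:** intensity function; replicated spatial point patterns; Neyman–Scott process; kernel estimator; minimax rate

**2010 Mathematics Subject Classification:** 62M30; 62G20

## §1. Introduction

Replicated point patterns are common in microscopy and neuroanatomy, where each subject supplies one pattern [1]. The standard nonparametric estimator of their intensity is the average of the kernel estimators of Diggle [2]. Zhao and Zhou [3] and van Lieshout [4] expanded its mean square error as the number $n$ of replicates grows. Dependence between the points adds a term of order $1/n$, which is negligible when the process is fixed.

This term dominates when each pattern is large, because it does not decrease with the number of points. It also looks unavoidable. For $n$ random curves, each sampled at $m$ random places, Cai and Yuan [5] proved that the minimax risk for the mean, over all laws of the curves, has order $(nm)^{-2\alpha/(2\alpha+1)}+n^{-1}$. They also showed that smoothing the pooled data attains this rate.

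The averaged kernel estimator forgets which replicate each point came from, and so does the composite likelihood. The purpose of this paper is to find out what these labels are worth in the cluster model of Waagepetersen [6] that was simulated in [3]. We take the parent intensity and the cluster scale as known. We show that no estimator based on the pooled pattern avoids the term $1/n$, and that with the labels a polylogarithmic number of replicates removes it completely. To our knowledge this question has not been studied before.

The reason is that every parent enters the random intensity with weight exactly one. Multiplying a sum of such Gaussian bumps by a nonconstant function destroys this property. We prove a quantitative form of this statement, with no separation condition on the clusters, and use it to estimate the realized average of the cluster fields at an almost parametric rate.

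Several ideas come from other fields. Recovering a common factor from two products whose other factors have no common zeros is the basis of blind channel identification [7]. Related calibration problems, with finitely many sensors and sources, are treated in [8]. Equally weighted atoms are recovered from binned Poisson counts in [9], where there is no unknown multiplier. Our Lemma 5 is a crude bound of the kind developed for super-resolution [10–12]. The selection step in our estimator is that of Yatracos [13].

Section 2 describes the model and states the results. Section 3 constructs the estimator of the cluster field. The proofs are in Section 4, and Section 5 concludes.

## §2. The Estimator and Its Asymptotic Properties

Let $D\subset\mathbb R^d$ be a closed cube centered at the origin, and let $D'$ be a closed cube in its interior. Write $\|\cdot\|$ for the supremum norm on $D$. Let $\Phi$ be a Poisson process of parents on $\mathbb R^d$ with intensity $\beta$. The cluster field is

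$$S(s)=\frac1{\beta(2\pi\sigma^2)^{d/2}}\sum_{c\in\Phi}e^{-|s-c|^2/(2\sigma^2)}.\tag{1}$$

It has mean 1 and covariance $\kappa e^{-|s-t|^2/(4\sigma^2)}$, where $\kappa=\beta^{-1}(4\pi\sigma^2)^{-d/2}$. Given $\Phi$, let $N$ be a Poisson process on $D$ with intensity $mfS$. Then $N$ has first-order intensity $\lambda=mf$, and the cluster sizes are proportional to $m$.

The numbers $\beta,\sigma>0$ are fixed and known, $m\ge1$ is known, and $f$ is unknown. Fix $K>1$ and $\alpha>0$. Let $\mathcal F$ be the class of measurable $f$ with $1/K\le f\le K$, and let $\mathcal F_\alpha=\{f\in\mathcal F:\|f-1\|_{C^\alpha(D)}\le K\}$.

We observe independent copies $N_1,\dots,N_n$ of $N$. Their fields $S_1,\dots,S_n$ are not observed. Put $T=nm$, $\bar S=n^{-1}\sum_iS_i$ and $N_+=\sum_iN_i$. With $k_h(s)=h^{-d}k(s/h)$, the estimator analyzed in [3], divided by $m$, is

$$\hat f_h(s)=\frac1T\sum_{x\in N_+}k_h(s-x).\tag{2}$$

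By Campbell's formula its variance is

$$\frac1T\int_Dk_h^2(s-x)f(x)\,dx+\frac\kappa n\int_D\!\int_Dk_h(s-x)k_h(s-y)f(x)f(y)e^{-|x-y|^2/(4\sigma^2)}dx\,dy.\tag{3}$$

Let $\mathrm{MISE}(\hat f)=\mathsf E\int_{D'}(\hat f-f)^2$, and let $\mathcal R(n,m)=\inf_{\hat f}\sup_{f\in\mathcal F_\alpha}\mathrm{MISE}(\hat f)$. Define $\mathcal R_+(n,m)$ in the same way, with the infimum restricted to estimators that depend only on $N_+$.

**Theorem 1** Uniformly in $n,m\ge1$,

$$\mathcal R_+(n,m)\asymp T^{-2\alpha/(2\alpha+d)}+n^{-1}.$$

For fixed $n$, the pooled risk therefore stays away from zero as $m\to\infty$. So does $\mathcal R(1,m)=\mathcal R_+(1,m)$. A second labelled replicate changes this.

**Theorem 2** For every fixed $n\ge2$, $\mathcal R(n,m)\to0$ as $m\to\infty$.

To obtain the exact rate we assume that

$$n\ge(\ln T)^{d+2}.\tag{4}$$

The main step needs no smoothness of $f$.

**Theorem 3** Let $0<\eta\le1/4$. The estimator $\hat S$ of Section 3 takes values in $[1/2,2]$, and there is a constant $C$ such that, under (4),

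$$\sup_{f\in\mathcal F}\mathsf P\big(\|\hat S-\bar S\|>T^{-1/2+\eta}\big)\le CT^{-2}.$$

We now replace (2) by

$$\tilde f_h(s)=\frac1T\sum_{x\in N_+}\frac{k_h(s-x)}{\hat S(x)}.\tag{5}$$

**Theorem 4** Suppose that (4) holds.

(i) Uniformly in $n$ and $m$, $\mathcal R(n,m)\asymp T^{-2\alpha/(2\alpha+d)}$. The rate is attained by (5) for suitable $k$, $h$ and $\eta$.

(ii) Let $f\in\mathcal F\cap C^2(D)$, and let $k$ be a bounded probability density with bounded support and mean zero. Take $0<\eta\le1/4$ with $2\eta<d/(4+d)$, and put

$$A(h)=\frac{h^4}4\int_{D'}\Big[\int k(x)x^{\mathsf T}\nabla^2f(s)x\,dx\Big]^2ds+\frac1{Th^d}\int_{D'}f\int k^2 .$$

If $h\to0$ and $Th^d\to\infty$, then

$$\mathrm{MISE}(\hat f_h)=A(h)+\frac\kappa n\int_{D'}f^2+o\Big(h^4+\frac1{Th^d}+\frac1n\Big),\tag{6}$$

$$\mathrm{MISE}(\tilde f_h)=A(h)+o\Big(h^4+\frac1{Th^d}\Big).\tag{7}$$

Expansion (7) is the one that holds for Poisson data, including the constants. For example, when $d=\alpha=2$ and (4) holds, pooling is suboptimal in rate as soon as $m/\sqrt n\to\infty$. At $m=n^2$ the best pooled risk has order $n^{-1}$, while (5) attains $n^{-2}$.

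## §3. Estimation of the Cluster Field

If $m<T^\eta$ or $n=1$, put $\hat S=1$. Otherwise let

$$L=\ln T,\quad J=\lceil L\rceil,\quad\tau=\frac\eta{6d},\quad m_1=m^{1-7d\tau},\quad G=J^3\lceil m^{2\tau}\rceil.\tag{8}$$

Divide $D$ into $J^{3d}$ congruent cubes, called blocks. Refine these into $G^d$ congruent cubes, called cells.

For a finite measure $\nu$ on $D$, let $\mathsf Q_\nu$ be the law of the following vector $(Y_B)$, indexed by the cells. Draw a fresh copy of $S$, and then draw independent Poisson variables $Y_B$ with means $m_1\int_BS\,d\nu$. We identify a nonnegative function with the measure of which it is the density.

Let $\mathcal P$ be the set of real polynomials $v$ of degree at most $J$ with $\|v-1\|\le1/10$. By comparison of volumes, it has a $T^{-2}$-net $\mathcal V\subset\mathcal P$ with $\ln|\mathcal V|\le CL^{d+1}$.

Split the replicates into two groups of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $\bar S_1$ and $\bar S_2$ be their average fields.

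1. Pool the first group and divide by $n_1m$. The resulting measure $\hat F$ estimates $F=f\bar S_1$.
2. Thin each pattern of the second group with retention probability $m_1/m$, and count its points in the cells. This gives $n_2$ independent vectors with law $\mathsf Q_f$. Let $\hat{\mathsf Q}$ be their empirical law.
3. For $w,w'\in\mathcal V$, let $A_{ww'}=\{y:\mathsf Q_{w\hat F}\{y\}>\mathsf Q_{w'\hat F}\{y\}\}$. Choose $\hat v_1\in\mathcal V$ to minimize
$$v\mapsto\max_{w,w'}\big|\mathsf Q_{v\hat F}(A_{ww'})-\hat{\mathsf Q}(A_{ww'})\big|.$$

Since $f=F/\bar S_1$, the polynomial $\hat v_1$ estimates $1/\bar S_1$. Exchange the groups to obtain $\hat v_2$, and put

$$\hat S=\frac{n_1}{n\hat v_1}+\frac{n_2}{n\hat v_2}.$$

## §4. Proofs

The value of $\sigma$ affects only constants, so we take $\sigma=1$. The letter $C$ denotes positive constants that depend only on $d,D,D',\beta,K,\alpha,\eta$ and $k$.

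Put $\varphi(z)=e^{-z\cdot z/2}$, where $z\cdot z=\sum z_i^2$, and $\gamma=\beta^{-1}(2\pi)^{-d/2}$. For a counting measure $X$ write $S_X=\gamma\int\varphi(\cdot-c)X(dc)$. Choose $r_0\ge1$ with $D\subset\{|s|\le r_0\}$, and let $\Omega=\{z\in\mathbb C^d:|z|\le e^4r_0\}$.

On any fixed bounded subset of $\mathbb C^d$ we have $|\varphi(z-c)|\le Ce^{-|c|^2/3}$. Hence $S$ is entire, $\mathsf ES(z)=1$, and $\sup_{2\Omega}|S|$ has exponential moments. Apply Bernstein's inequality at each point of $2\Omega$, and then the mean value inequality for holomorphic functions. This gives

$$\Big(\mathsf E\sup_\Omega|\bar S-1|^j\Big)^{1/j}\le C\Big(\sqrt{j/n}+j/n\Big),\qquad j\ge2.\tag{9}$$

The same bound on $\varphi$ gives

$$\mathsf E\Big\|\sum_{c\in\Phi,\,|c|>R}\varphi(\cdot-c)\Big\|\le Ce^{-R^2/4}.\tag{10}$$

**Proof of Theorem 1** Take a bounded kernel with bounded support, integral one, and vanishing moments of orders $1,\dots,\lfloor\alpha\rfloor$. Let $h$ be a small multiple of $T^{-1/(2\alpha+d)}$. The bias on $D'$ is $O(h^\alpha)$, and (3) gives the upper bound.

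Suppose next that the labels and all the parents are revealed. Since $\mathsf ES=1$, the Kullback–Leibler divergence between the laws under $f$ and $g$ is

$$T\int_D[f\ln(f/g)-f+g]\le CT\int_D(f-g)^2.$$

Apply Assouad's lemma [14, Theorem 2.12] to perturbations of $1$ by disjoint bumps in $D'$, of width $h$ and height a small multiple of $h^\alpha$. This yields

$$\mathcal R_+(n,m)\ge\mathcal R(n,m)\ge C^{-1}T^{-2\alpha/(2\alpha+d)}.\tag{11}$$

It remains to prove $\mathcal R_+\ge1/(Cn)$. Let $(e_j)_{j\in\mathbb Z^d}$ be the real trigonometric basis of the cube $2D$, and fix an integer $r>\alpha+d+1$. Give $f$ the prior

$$\ln f=a_0\sum_j(1+|j|)^{-r}\theta_je_j,$$

where the $\theta_j$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. For small $a_0>0$ the prior is carried by $\mathcal F_\alpha$.

A shift of $(\theta_j)$ by $(t_j)$ changes its law by at most $C\sum t_j^2$ in squared Hellinger distance. Any smooth $g$ on $2D$ can be made periodic by a cut-off function equal to 1 on $D$. Therefore the laws of $f$ and $fe^g$ on $D$ are within $C\|g\|_{C^r(2D)}$ in total variation.

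Let $\pi_{\bar S}$ be the law of $H=f\bar S$ given $\bar S$, and let $\bar S'$ be an independent copy of $\bar S$. We have shown that

$$V:=\mathrm{TV}(\pi_{\bar S},\pi_{\bar S'})\le C\|\ln\bar S-\ln\bar S'\|_{C^r(2D)}.$$

Given $(f,\bar S)$, the law of $N_+$ depends only on $H$. By Jensen's inequality we may thus assume that the estimator is a function of $H$. Average the Bayes risks for $\bar S$ and $\bar S'$, and bound both measures below by their minimum. We get

$$\mathcal R_+\ge\frac14\mathsf E\int\!\!\int_{D'}\Big(\frac H{\bar S}-\frac H{\bar S'}\Big)^2ds\,(\pi_{\bar S}\wedge\pi_{\bar S'})(dH)\ge\frac1{4K^2}\mathsf E\Big[(1-V)\int_{D'}\Big(1-\frac{\bar S}{\bar S'}\Big)^2\Big].$$

If both fields are within a small constant of 1 on $\Omega$, then $V\le1/2$ by Cauchy's estimates. By (9) this fails with probability $O(n^{-2})$. By (9) and the Cauchy–Schwarz inequality, the exceptional event contributes $O(n^{-2})$ to $\mathsf E\int_{D'}(\bar S-\bar S')^2=2\kappa|D'|/n$. This proves the bound for large $n$.

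For each remaining $n$, the last expectation in the display does not depend on $m$, and it is positive. Indeed, two independent copies of a random element of the separable space $C^r(2D)$ are arbitrarily close with positive probability. Moreover $\bar S\ne\bar S'$ on $D'$ almost surely, since $\bar S(s)$ is infinitely divisible with infinite Lévy measure and so has no atoms. □

**Proof of Theorem 2** It suffices to take $n=2$. Let $e$ be the first coordinate vector. Call a pair $(S_1,S_2)$ of entire functions *regular* if both are positive on $\mathbb R^d$ and, for every rational $x\in D$, the two functions $z\mapsto S_i(x+ze)$ on $\mathbb C$

- have order at most 2,
- satisfy $t^{-1}\int_0^tS_i(x+ye)\,dy\to1$ as $t\to\infty$, and
- have no common zero.

The true pair is regular almost surely. The first property holds because $|S(x+iy)|\le e^{|y|^2/2}S(x)$ and $S$ grows at most polynomially on $\mathbb R^d$. The second follows from the ergodic theorem.

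For the third, fix $z\in\mathbb C$. By stationarity, $\mathsf P(S_2(x+(z+y)e)=0)$ does not depend on $y\in\mathbb R$. The zeros are countable, so this probability is 0 by Fubini's theorem. Now condition on $S_1$ and apply this to each of its zeros on the line.

Suppose that two regular pairs satisfy $S_1S_2'=S_2S_1'$ on $D$, and hence on $\mathbb C^d$. On each of the above lines, $S_1$ and $S_1'$ have the same zeros with the same multiplicities. By Hadamard's theorem $S_1'=e^PS_1$ there, with a real polynomial $P$. The second property forces $P=0$. Thus $S_1=S_1'$ on $D$.

Fix $\varepsilon>0$. In the topology of locally uniform convergence, choose a compact set $\mathcal K$ of regular pairs with probability at least $1-\varepsilon$. Let $\hat H_i$ be the histogram of $N_i/m$ on cubes of volume of order $m^{-1/3}$. Chebyshev's inequality and equicontinuity give $\|\hat H_i-fS_i\|\to0$ in conditional probability, uniformly over $f\in\mathcal F_\alpha$ and $(S_1,S_2)\in\mathcal K$.

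Choose $(S_1',S_2')\in\mathcal K$ to minimize $\|\hat H_1S_2'-\hat H_2S_1'\|$. Then $\|S_1S_2'-S_2S_1'\|\to0$ in the same sense. Compactness and the uniqueness just proved give $\|S_1'-S_1\|\to0$. Hence $\hat H_1/S_1'$, truncated to $[1/K,K]$, has maximal risk at most $C\varepsilon+o(1)$. □

The proof of Theorem 3 needs three lemmas. They use the following classical facts.

(a) If $g$ is holomorphic near $\Omega$, its Taylor polynomial of degree $J$ is within $e^{-4J}\sup_\Omega|g|$ of $g$ on $D$.

(b) A polynomial $P$ of degree at most $2J$ satisfies Markov's inequality $\|\partial_iP\|\le CJ^2\|P\|$.

(c) Let $\psi$ be smooth on a box, and take at most $q$ points in the box. Tensor-product Newton interpolation gives a polynomial

$$\sum_{j\in\{0,\dots,q-1\}^d}a_j\prod_{i=1}^d\prod_{l=1}^{j_i}(y_i-t_{il}),\qquad|a_j|\le\sup|\partial^j\psi|,$$

that agrees with $\psi$ at these points. Each $t_{il}$ is the $i$th coordinate of one of the points.

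We build all cut-off functions from one Gevrey bump function. A cut-off that passes from 1 to 0 over a distance $a\le1$ then has $j$th derivatives bounded by $(Cj^2/a)^j$. We write $\|\psi\|_{H^r}^2=\int(1+|\xi|^2)^r|\hat\psi(\xi)|^2d\xi$.

**Lemma 5** Let $R\ge2$, and let $q\ge\max(2,\ln R)$ be an integer. Let $\mu$ be a signed measure carried by a finite subset of $\{|b|\le R\}$, with at most $q$ atoms in each cube $y+[-1,1]^d$, $y\in\mathbb Z^d$. Put $\Lambda(z)=\int e^{b\cdot z}\mu(db)$. Then, for $\psi\in C_c^\infty(\mathbb R^d)$,

$$\Big|\int\psi\,d\mu\Big|\le\exp(Rq^C)\,\|\psi\|_{H^{dq}}\,\|\Lambda\|.$$

**Proof** Put $r=dq$. By Fourier inversion, the derivatives of $\psi$ of order at most $r-d$ are bounded by $C\|\psi\|_{H^r}$. Let $P_y$ be the interpolant (c) of $\psi$ at the atoms in $y+[-1,1]^d$. Let $\{\chi(\cdot-y)\}$ be a partition of unity subordinate to these cubes.

Summing over the $O(R^d)$ cubes that meet the ball, put $\psi_1=\sum_y\chi(\cdot-y)P_y$. This function agrees with $\psi$ at all atoms, and $\|\psi_1\|_{H^{2r}}\le A\|\psi\|_{H^r}$ with $A=q^{Cq}$. By duality,

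$$I_r\le A^2I_{2r},\qquad\text{where } I_r=\int|\Lambda(i\xi)|^2(1+|\xi|^2)^{-r}d\xi<\infty .$$

Choose $\rho=q^C\ge r_0$ with $\rho^{2r}\ge2A^2$, and let $W=\max\{|\Lambda(z)|:z\in\mathbb C^d,\ |z|\le\rho\}$. Splitting the integral at $|\xi|=\rho$ gives $I_{2r}\le CW^2+\rho^{-2r}I_r$. Hence $I_r\le CA^2W^2$, that is,

$$\Big|\int\psi\,d\mu\Big|\le q^{Cq}W\|\psi\|_{H^r}.\tag{12}$$

It remains to bound $W$ by $\|\Lambda\|$. By Bernstein's growth inequality in each variable, a polynomial $P$ of degree at most $j$ satisfies $\max_{|z|\le\rho}|P|\le a^j\|P\|$, where $a=(C\rho)^d\ge1$.

Apply (12) to $e^{b\cdot z}$ times a cut-off for the ball $\{|b|\le R\}$. This gives $|\Lambda(z)|\le q^{Cq}(1+|z|)^re^{CR|z|}W$. In particular $|\Lambda|\le EW$ on $\{|z|\le3a\rho\}$, with $E=\exp(Rq^C)$.

The Taylor polynomial of $\Lambda$ of degree $j$ therefore has error at most $(3a)^{-j}EW$ on $\{|z|\le\rho\}$. Consequently

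$$W\le a^j\|\Lambda\|+2\cdot3^{-j}EW.$$

Taking $j=\lceil\ln(4E)\rceil$ gives $W\le\exp(Rq^C)\|\Lambda\|$. Insert this in (12). □

Put $\ell=\lceil\ln R\rceil$ and $p=\ell^{-2d-1}$. Call a counting measure *admissible* if it is carried by $\{|c|\le R\}$ and has mass at most $\ell$ in each cube $y+[0,1)^d$, $y\in\mathbb Z^d$. The next lemma is where the unit weights of the parents are used.

**Lemma 6** The following holds for all large $R$, all $\varepsilon>0$ and all continuous real $u$ on $D$. Suppose that, with probability at least $1-p$, there is an admissible $X$ with $\|uS-S_X\|<\varepsilon$. Then $\|u-j\|\le\varepsilon\exp(R^{3/2})$ for some integer $j$.

**Proof** Put $q=4^{d+1}\ell$. Any four translates of admissible measures have total mass less than $q$ in a cube of side 2. Let $\Gamma=R^{-2}\{0,\dots,q-1\}^d$. We write $M$ for quantities of the form $\exp(R\ell^C)$.

*Step 1: inserting a parent.* Let $\mathcal A$ be the set of parent configurations for which such an $X$ exists. Let $U$ be uniform on $[0,1]^d$ and independent of $\Phi$. By Mecke's formula [15, Theorem 4.1], for $t\in\Gamma$,

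$$\mathsf P(\Phi+\delta_{U+t}\notin\mathcal A)=\beta^{-1}\mathsf E\big[\Phi(t+[0,1]^d);\,\Phi\notin\mathcal A\big]\le C\sqrt p.$$

For large $R$ we have $p+Cq^d\sqrt p<1$. So there are $\Phi_0\in\mathcal A$ and $c\in[0,1]^d$ such that $\Phi_0+\delta_{c+t}\in\mathcal A$ for all $t\in\Gamma$.

Subtract the approximation for $\Phi_0$ from that for $\Phi_0+\delta_{c+t}$, and divide by $\gamma\varphi(s-c-t)$. We obtain

$$\Big|u(s)-\int\varphi(b)e^{b\cdot(s-c-t)}\rho_t(db)\Big|\le C\varepsilon,\qquad s\in D,\ t\in\Gamma.\tag{13}$$

Here $\rho_t$ is a difference of two admissible measures, translated by $-c-t$. It is integer-valued and carried by $\{|b|\le2R\}$.

*Step 2: localizing.* The measures $\rho_t$ have at most $CR^dq^{d+1}$ atoms in all. A random translation shows that $\mathbb R^d$ can be tiled by unit cubes whose faces are at distance at least $R^{-d-1}$ from all these atoms.

Let $B$ be a tile that meets $\{|b|\le2R\}$, and let $b_B$ be its center. Let $\chi_B$ be a cut-off supported in $B$ and equal to 1 at the atoms in $B$. Apply Lemma 5, with radius $2R$, to

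$$\mu=\varphi(b)e^{-b\cdot c}(\rho_0-e^{-b\cdot t}\rho_t),\qquad\psi=\chi_B(b)e^{b\cdot(c+t)}/\varphi(b).$$

By (13), $\|\Lambda\|\le C\varepsilon$. By Cauchy's estimates, $\|\psi\|_{H^{dq}}\le M/\varphi(b_B)$. Hence

$$\Big|\int_Be^{b\cdot t}\rho_0(db)-\rho_t(B)\Big|\le\varepsilon M/\varphi(b_B).$$

The integral is within $Cq^2/R<1/2$ of $\rho_0(B)$, so $\rho_0(B)$ is the integer nearest to it. Since $\rho_t(B)$ is also an integer, we may replace it by $\rho_0(B)$. Thus the measure $\nu=\rho_0|_B-\rho_0(B)\delta_0$, which has at most $q$ atoms, satisfies

$$\Big|\int e^{b\cdot t}\nu(db)\Big|\le\varepsilon M/\varphi(b_B),\qquad t\in\Gamma.\tag{14}$$

*Step 3: interpolating.* Choose a cut-off $\zeta_B$ equal to 1 on $B$, supported within distance $C$ of $B$, and with $\zeta_B(0)\in\{0,1\}$. For $s\in D$ put

$$\Psi(b)=\zeta_B(b)\varphi(b)e^{b\cdot(s-c)}.$$

Its derivatives of order at most $dq$ are bounded everywhere by $M\varphi(b_B)$. The same is true, with a larger $M$, in the variables $y_i=\exp(b_i/R^2)$ on the box $[1/2,2]^d$. This box contains the images of the atoms of $\nu$.

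By (c), $\Psi$ agrees at these atoms with a sum $\sum_{t\in\Gamma}a_te^{b\cdot t}$ in which $\sum|a_t|\le M\varphi(b_B)$. Now (14) gives $|\int\Psi\,d\nu|\le\varepsilon M$, that is,

$$\Big|\int_B\varphi(b)e^{b\cdot(s-c)}\rho_0(db)-\rho_0(B)\zeta_B(0)\Big|\le\varepsilon M.$$

Sum over the $O(R^d)$ tiles and use (13) with $t=0$. Then $\|u-j\|\le\varepsilon M$ for the integer $j=\sum_B\rho_0(B)\zeta_B(0)$. Finally, $M\le\exp(R^{3/2})$ for large $R$. □

We return to the notation (8), with $m\ge T^\eta$. Take $R=4\sqrt L$ and $t_*=m^\tau m_1^{-1/2}$. As $T\to\infty$ we have $t_*\to0$ and $1/p=O((\ln L)^{2d+1})$.

Write $\Delta(\nu,\nu')=\mathrm{TV}(\mathsf Q_\nu,\mathsf Q_{\nu'})$. Conditioning on $S$ and using the Hellinger distance between Poisson laws, we find

$$\Delta(\nu,\nu')^2\le m_1\mathsf E\sum_B\Big[\Big(\int_BS\,d\nu\Big)^{1/2}-\Big(\int_BS\,d\nu'\Big)^{1/2}\Big]^2.\tag{15}$$

In particular, for functions $g,g'\ge1/C$,

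$$\Delta(g,g')\le C\sqrt{m_1}\,\|g-g'\|.\tag{16}$$

**Lemma 7** For all large $T$, all measurable $F$ with $1/(2K)\le F\le2K$, and all $v,w\in\mathcal P$,

$$\Delta(vF,wF)\ge\frac p8\min\Big(1,\frac{\|v-w\|}{t_*}\Big).$$

**Proof** *Large distances.* We first show that $\Delta(vF,wF)\ge p/2$ when $\|v-w\|\ge t_*$. Here we assume only that $1/(4K)\le F\le2K$, and that $v,w$ have degree at most $J$ and are within $1/5$ of 1 on $D$.

For a block $B$, let $Y_B$ be the sum of the counts in its cells. Let $\mathcal E$ be the event that some admissible $X$ satisfies

$$\Big|Y_B/m_1-\int_BwFS_X\Big|<Lm_1^{-1/2}\quad\text{for all blocks }B.$$

Under either law, the sum of the conditional variances of the $Y_B/m_1$ has expectation at most $C/m_1$. So, outside an event of probability $O(L^{-2})$, every $Y_B/m_1$ is within $\frac12Lm_1^{-1/2}$ of its conditional mean.

The restriction of $\Phi$ to $\{|c|\le R\}$ fails to be admissible with probability at most $CR^d\beta^\ell/\ell!=o(p)$. By (10), the other parents contribute $O(T^{-4})$ in expectation. Hence $\mathsf Q_{wF}(\mathcal E)=1-o(p)$.

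Now consider $\mathsf Q_{vF}$. Outside an event of probability $o(p)$, the above deviation bound holds and $\sup_\Omega|S|\le L$. If $\mathcal E$ also occurs, then $Z=vS-wS_X$ satisfies $|\int_BZF|\le2Lm_1^{-1/2}$ on every block. So every block contains a point where $|Z|\le CL^{3d+1}m_1^{-1/2}$.

Since $\sup_\Omega|S_X|\le C\ell$, fact (a) shows that $Z$ is within $CLT^{-4}$ of a polynomial $P$ of degree at most $2J$. By (b), $P$ varies by at most $C\|P\|/J$ on a block. It follows that, for $u=v/w$,

$$\|uS-S_X\|<\varepsilon:=L^{3d+2}m_1^{-1/2}.$$

We have $2/3\le u\le3/2$ and $\|u-1\|\ge t_*/2$. Also $\varepsilon\exp(R^{3/2})=o(t_*)$, because $R^{3/2}=8L^{3/4}$ and $m^\tau\ge e^{\eta\tau L}$. By Lemma 6, such an $X$ exists with probability less than $1-p$. Thus $\mathsf Q_{vF}(\mathcal E)\le1-p+o(p)$, which proves the claim.

*Small distances.* Let $0<t=\|v-w\|<t_*$, and put $r=\lceil t_*/t\rceil$ and $g=(v-w)/w$. Let $\bar g$ be constant on each cell and equal to $g$ at its center. By (b), $\|g-\bar g\|\le Ctm^{-2\tau}$. Put

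$$\nu_j=\tfrac12(1+\bar g)^jwF,\qquad0\le j\le r.$$

Retain each counted point with probability $\frac12(1+\bar g)^j$, which is at most 1 for large $T$. This thinning maps $\mathsf Q_{wF}$ to $\mathsf Q_{\nu_j}$ and $\mathsf Q_{(1+\bar g)wF}$ to $\mathsf Q_{\nu_{j+1}}$. It cannot increase total variation, so by (16),

$$\Delta(\nu_0,\nu_r)\le r\Delta(wF,(1+\bar g)wF)\le r\Delta(wF,vF)+C\sqrt{m_1}\,t_*m^{-2\tau}.$$

The polynomial $v'=w(1+rg)=w+r(v-w)$ satisfies $t_*\le\|v'-w\|\le2t_*$. Moreover $\|\nu_r-v'F/2\|\le C(t_*^2+t_*m^{-2\tau})$. Apply the first part to $v'$, $w$ and $F/2$, and use (16) again:

$$\frac p2\le r\Delta(wF,vF)+C\big(m^{2\tau}m_1^{-1/2}+m^{-\tau}\big).$$

The last term is $o(p)$ and $r\le2t_*/t$, so the lemma follows. □

**Proof of Theorem 3** We may assume that $T$ is large. By (9) with $j=L$, we have $\sup_\Omega|\bar S-1|\le C\sqrt{L/n}$ with probability at least $1-T^{-2}$. This settles the case $m<T^\eta$, in which $n>T^{1-\eta}$.

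Let $m\ge T^\eta$. With probability at least $1-CT^{-2}$,

$$\sup_\Omega|\bar S_1-1|\le\frac1{20},\qquad\sup_{\text{boxes }B\subset D}\Big|\hat F(B)-\int_BF\Big|\le C\sqrt{L/T}.\tag{17}$$

For the second bound, condition on the parents and apply Bernstein's inequality to the boxes with corners on a grid of mesh of order $1/T$. Every other box lies between two such boxes whose volumes differ by $O(1/T)$.

Condition on the first group and its parents, and suppose that (17) holds. By (a), some $v_0\in\mathcal V$ satisfies $\|v_0-1/\bar S_1\|\le2T^{-2}$. By (16), $\Delta(f,v_0F)\le n^{-1/2}$.

We next show that

$$\Delta(v\hat F,vF)\le n^{-1/2}\quad\text{for all }v\in\mathcal P.\tag{18}$$

Let $|c|\le R$ and $g=v\varphi(\cdot-c)$. By (b), a derivative of $g$ in $j$ distinct coordinates is bounded by $C(J^2+R)^j\varphi(\cdot-c)$. A cell $B$ has side of order $1/G$, and $J^2+R\le CG$. Also $\varphi(\cdot-c)$ varies by a bounded factor on $B$. Integrating by parts once in each coordinate and using (17), we get

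$$\Big|\int_Bg\,d\hat F-\int_BgF\Big|\le C\sqrt{L/T}\sup_B\varphi(\cdot-c)\le\theta\int_BgF,\qquad\theta=CG^d\sqrt{L/T}.$$

Sum this over the parents of the fresh field that lie in $\{|c|\le R\}$, and apply the bound (15) to the field they generate. By (10), under either law the other parents produce a point with probability $O(T^{-3})$. Hence $\Delta(v\hat F,vF)\le C\theta\sqrt{m_1}+CT^{-3}$. By (8) this is $o(n^{-1/2})$, which proves (18).

By Hoeffding's inequality, with conditional probability at least $1-T^{-2}$,

$$\max_{w,w'}|\hat{\mathsf Q}(A_{ww'})-\mathsf Q_f(A_{ww'})|\le C\sqrt{L^{d+1}/n}.$$

The criterion of Section 3 is then at most $C\sqrt{L^{d+1}/n}$ at $v_0$, and therefore also at $\hat v_1$. The set $A_{\hat v_1v_0}$ attains the distance $\Delta(\hat v_1\hat F,v_0\hat F)$. Together with (18), this gives

$$\Delta(\hat v_1F,v_0F)\le C\sqrt{L^{d+1}/n}.$$

By (4) the right side is $O(L^{-1/2})$, which is less than $p/8$. Lemma 7 now yields

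$$\|\hat v_1-v_0\|\le Cp^{-1}t_*\sqrt{L^{d+1}/n}=Cp^{-1}L^{(d+1)/2}m^{(1+7d/2)\tau}T^{-1/2}.$$

Since $(1+7d/2)\tau\le3\eta/4$, we obtain $\|1/\hat v_1-\bar S_1\|=o(T^{-1/2+\eta})$, uniformly in $f$. The same argument applies to $\hat v_2$. □

**Proof of Theorem 4** Expansion (6) follows from (3) and Taylor's formula, as in [3, 4]. The lower bound in (i) is (11).

Let $f_h^*$ be (5) with $\bar S$ in place of $\hat S$, and let $\mathcal E_0=\{\|\bar S-1\|\le1/2\}$. By (4) and (9), $\mathsf P(\mathcal E_0^c)\le CT^{-2}$. Given the parents, $N_+$ is Poisson with intensity $Tf\bar S$. Hence, for $s\in D'$ and small $h$,

$$\mathsf E[(f_h^*(s)-f(s))^2;\mathcal E_0]=\mathsf P(\mathcal E_0)\,[k_h*f(s)-f(s)]^2+\frac1T\int k_h^2(s-x)f(x)\,\mathsf E\Big[\frac1{\bar S(x)};\mathcal E_0\Big]dx.\tag{19}$$

The last expectation is at most 2. By (9), it tends to 1 uniformly in $x$ as $T\to\infty$.

Put $W(s)=T^{-1}\sum_{x\in N_+}|k_h(s-x)|$. Then $\mathsf EW(s)^4\le C$ when $Th^d\ge1/C$. We always have $|\tilde f_h|\le2W$, and on $\mathcal E_0$ we have $|\tilde f_h-f_h^*|\le4\|\hat S-\bar S\|W$. Use Theorem 3, and apply the Cauchy–Schwarz inequality on the exceptional events. This gives

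$$\mathsf E\int_{D'}\big[(\tilde f_h-f)-(f_h^*-f)1_{\mathcal E_0}\big]^2\le CT^{-1+2\eta}.\tag{20}$$

For (i), take $k$ and $h$ as in the proof of Theorem 1, and $2\eta<d/(2\alpha+d)$. Then (19) and (20) give the upper bound.

In (ii), the integral of (19) over $D'$ equals $A(h)+o(h^4+1/(Th^d))$. The right side of (20) is negligible, because $h^4+1/(Th^d)\ge T^{-4/(4+d)}$. This proves (7). □

## §5. Conclusions

For replicated Thomas processes with known $\beta$ and $\sigma$, and under condition (4), the clustering term $1/n$ in the risk is a cost of pooling. The replicate labels determine the realized average cluster field up to an error $T^{-1/2+\eta}$, for any $\eta>0$. Dividing this field out restores the Poisson rate and, for twice continuously differentiable $f$, the Poisson constants. Consistency alone needs exactly two replicates.

The results describe the information in the data. The estimator of Section 3 searches a very large net and is not proposed as a practical algorithm. The proofs use the Gaussian shape of the clusters, their equal weights, and the knowledge of $\beta$ and $\sigma$. We have not treated unknown cluster parameters, and we have not determined the rate for $2\le n<(\ln T)^{d+2}$.
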